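# A Hadamard Geometry for Karcher Means of Low-Rank PSD Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive definite matrices carry geometries of non-positive curvature, in which every data set has exactly one Karcher mean. The geometries in use for low-rank positive semi-definite (PSD) matrices give up either this uniqueness or orthogonal invariance. We show that the metric $\|dA\|_F^2-(\operatorname{tr}dA)^2/(K+1)$ turns the PSD matrices of rank at most $K$ into a Hadamard space. No orthogonally invariant Hadamard metric distorts the Frobenius distance less. The resulting Karcher mean is always unique, is non-expansive in the data, concentrates at a dimension-free rate, and can be approximated in polynomial time. It also satisfies a two-sided matrix inequality with the arithmetic mean. As an application, we obtain a distributed principal component analysis algorithm that needs no manifold selection.

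## 1 Introduction

Covariance estimates, kernel approximations and local summaries in distributed learning are often stored as low-rank PSD matrices. Their arithmetic average generally has larger rank. This has led to a long search for a geometry in which such matrices can be interpolated and averaged (Bonnabel and Sepulchre, 2010; Vandereycken et al., 2013; Massart and Absil, 2020; Neuman et al., 2021).

A distance $d$ determines an average, the Karcher mean (Karcher, 1977):
$$\tilde A=\operatorname*{argmin}_{B}\sum_{m=1}^M d^2(B,A^m).$$
This mean behaves best in *Hadamard spaces*, the complete metric spaces of globally non-positive curvature. There it is unique and stable for all data (Sturm, 2003). Positive definite matrices form such a space under both the affine-invariant and the Log-Euclidean metrics.

For rank $K<p$, Chen, Li and Sun (2023) gave a non-asymptotic analysis in the log-Cholesky geometry of Neuman et al. (2021). That geometry is flat, but it depends on the coordinates and omits every matrix whose first $K$ columns are dependent. Their deterministic bound accordingly needs small noise and a well-conditioned pivot block. When the mean is used to aggregate local estimates in distributed principal component analysis (PCA), one of $p!/(p-K)!$ manifolds must first be selected.

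This paper asks whether a single coordinate-free geometry can give unique Karcher means for all low-rank data. On matrices of rank exactly $K$, topology forbids it. We show that the answer is yes once matrices of lower rank are admitted as limit points.

We make three contributions.

1. We construct an explicit invariant Hadamard metric on the PSD matrices of rank at most $K$, for all $K<p$, and prove that its distortion is exactly optimal.
2. We prove error bounds for its Karcher mean with no small-noise or conditioning assumption. They rest on the fact that geodesics are convex in the Loewner order.
3. We apply the mean to distributed PCA and show that it can be approximated in polynomial time.

Section 2 constructs the geometry, and Section 3 analyzes the mean. Section 4 treats distributed PCA and computation. Section 5 gives closed-form examples, and Section 6 concludes. The proofs are in the Appendix.

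### 1.1 Related work

**Manifolds of PSD matrices.** Moakher (2005) and Arsigny et al. (2007) studied means of full-rank matrices. Bonnabel and Sepulchre (2010) and Vandereycken et al. (2013) gave complete metrics at fixed rank, which cannot be Hadamard by Remark 2.3. The Bures–Wasserstein geometry (Massart and Absil, 2020) has non-negative curvature and non-unique geodesics (Thanwerdas and Pennec, 2022). Its rank-one case is $\mathbb R^p/\pm$, where computing the mean is NP-hard (Mixon et al., 2026). To our knowledge, no orthogonally invariant Hadamard metric was known for general $p$ and $K$.

**Non-positive curvature.** The cone over any polyhedron has some Hadamard metric (Berestovskii, 1983), but that metric depends on a triangulation. For diagonal matrices, the Hadamard property of our metric is a case of Moussong's lemma (Moussong, 1988).

Our proof borrows a mechanism from Lorentzian geometry. Convex spacelike hypersurfaces of Minkowski space are non-positively curved and retract onto an "initial singularity" (Mess, 2007; Bonsante, 2005). For spatially compact flat spacetimes, Belraouti (2015) proved that the completion of this singularity is a Hadamard space. The new step here is to realize low-rank matrices as a retract of this kind. Our proof is quantitative and does not invoke those theorems.

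**Distributed PCA.** Fan et al. (2019) average local projectors, and Bhaskara and Wijewardena (2019) average local low-rank approximations. Neuman et al. (2021) and Chen et al. (2023) use the log-Cholesky mean. The Frequent Directions sketch (Liberty, 2013; Ghashami et al., 2016) merges summaries by shrinking eigenvalues. Its shrinkage map turns out to be the retraction that our geometry requires.

**Notation.** Fix $1\le K<p$. Let $\mathbb S^p$ be the space of symmetric matrices with $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $S(p,K)$ for the PSD matrices of rank $K$, and $\bar S$ for those of rank at most $K$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The Loewner order is $\preceq$, and $X=X_+-X_-$ is the decomposition into positive and negative parts. Eigenvalues $\lambda_j(X)$ are in decreasing order, and $\operatorname{tail}_k(X)=\sum_{j>k}\lambda_j(X)$. All projectors are orthogonal.

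## 2 The Geometry of Low-Rank PSD Matrices

A complete metric space is a *Hadamard space* if every pair $A,B$ admits a point $C$ such that
$$d^2(Z,C)\le \tfrac12d^2(Z,A)+\tfrac12d^2(Z,B)-\tfrac14d^2(A,B)\quad\text{for all }Z.\tag{2.1}$$
Consider the quadratic form
$$q(X)=\|X\|_F^2-\frac{(\operatorname{tr}X)^2}{K+1}.$$
It is indefinite on $\mathbb S^p$ when $p>K+1$. However, if $D$ is a difference of two elements of $\bar S$, then by Lemma I.1,
$$q(D)\ge\max\Big\{\frac{\|D\|_F^2}{K+1},\ \frac{(\operatorname{tr}D)^2}{K(K+1)},\ \frac{\|D\|_2^2}{2}\Big\}.\tag{2.2}$$
By taking limits, the same holds for velocities of curves in $\bar S$. We may therefore define
$$d(A,B)=\inf_\gamma\int_0^1\sqrt{q(\dot\gamma(t))}\,dt,$$
where $\gamma$ ranges over Lipschitz curves in $\bar S$ from $A$ to $B$. This distance is *invariant*, meaning that $d(OAO^\top,OBO^\top)=d(A,B)$ for all orthogonal $O$.

**Theorem 2.1 (Hadamard Geometry).** *$(\bar S,d)$ is a Hadamard space, and*
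$$\max\Big\{\frac{\|A-B\|_F}{\sqrt{K+1}},\frac{\|A-B\|_2}{\sqrt2}\Big\}\le d(A,B)\le\|A-B\|_F.\tag{2.3}$$
*On $S(p,K)$, the form $q$ is a Riemannian metric of non-positive sectional curvature. Its Riemannian distance is $d$, and its metric completion is $\bar S$.*

The factor $\sqrt{K+1}$ cannot be improved by any other invariant construction.

**Theorem 2.2 (Optimal Distortion).** *Let $d'$ be an invariant Hadamard metric on $\bar S$, and let $a,b>0$. If $a\|A-B\|_F\le d'(A,B)\le b\|A-B\|_F$ for all $A,B$, then $b/a\ge\sqrt{K+1}$.*

**Remark 2.3.** Lower ranks must be included. Hadamard spaces are contractible, whereas $S(p,K)$ is homotopy equivalent to a Grassmannian and has fundamental group $\mathbb Z_2$ or $\mathbb Z$. Doubling is not an automorphism of either group, so $S(p,K)$ has no continuous symmetric two-point mean at all (Eckmann, 1954).

The proof of Theorem 2.1 uses three maps on $\mathbb S^p$:
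$$s(X)=\max\{\lambda_{K+1}(X),0\},\qquad \mathcal T(X)=(X-s(X)I)_+,\qquad \Phi(X)=\frac{1}{\sqrt{K+1}}\sum_{j=1}^{K+1}\max\{\lambda_j(X),0\}.$$
The map $\mathcal T$ is the Frequent Directions shrinkage. It sends $\mathbb S^p$ onto $\bar S$ and fixes $\bar S$ pointwise. The function $\sqrt{K+1}\,\Phi$ is the support function of $\{G:0\preceq G\preceq I,\ \operatorname{tr}G\le K+1\}$. Hence $\Phi$ is convex, positively homogeneous, monotone and 1-Lipschitz. On $\bar S$ it equals $\operatorname{tr}(\cdot)/\sqrt{K+1}$.

**Lemma 2.4 (Shrinkage Is Non-Expansive).** *For all $X,Y\in\mathbb S^p$,*
$$q(\mathcal TX-\mathcal TY)\le\|X-Y\|_F^2-(\Phi(X)-\Phi(Y))^2.$$
*In particular, $\mathcal T$ is Lipschitz and $d(\mathcal TX,\mathcal TY)\le\|X-Y\|_F$.*

The right side of the first inequality is the squared Minkowski distance between two points on the graph of $\Phi$. Thus $\bar S$ is a non-expansive retract of a convex hypersurface in Minkowski space, which is the source of its curvature bound. The same argument covers rectangular matrices.

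**Theorem 2.5 (Rectangular Matrices).** *Let $K<\min\{p,p'\}$. The $p\times p'$ matrices of rank at most $K$ form a Hadamard space under the length*
$$\int_0^1\Big(\|\dot\gamma\|_F^2-\tfrac1{K+1}\big(\tfrac{d}{dt}\|\gamma\|_*\big)^2\Big)^{1/2}dt.$$
*The distance lies between $\|A-B\|_F/\sqrt{K+1}$ and $\|A-B\|_F$.*

## 3 Statistical Analysis of the Karcher Mean

From now on, Karcher means are taken in $(\bar S,d)$. By Theorem 2.1, every sample has a unique mean. The means $\tilde A,\tilde B$ of two samples $\{A^m\},\{B^m\}$ satisfy
$$d(\tilde A,\tilde B)\le\frac1M\sum_{m=1}^Md(A^m,B^m).\tag{3.1}$$

### 3.1 An intrinsic model

Let $Z$ be any random element of $\bar S$ with $\sigma^2=\mathbb E\|Z-\mathbb EZ\|_F^2<\infty$. The signal is its population Karcher mean $A^*$, the unique minimizer of $B\mapsto\mathbb Ed^2(B,Z)$. We observe independent copies $A^1,\dots,A^M$ of $Z$.

**Theorem 3.1 (Intrinsic Model).** *The sample Karcher mean satisfies*
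$$\tfrac12\,\mathbb E\|\tilde A-A^*\|_2^2\le\mathbb E\,d^2(\tilde A,A^*)\le\frac{\sigma^2}{M}.$$
*If the support of $Z$ has Frobenius diameter at most $R$, then for every $t>0$, with probability at least $1-e^{-t}$,*
$$d(\tilde A,A^*)\le\frac{\sigma+R\sqrt{t/2}}{\sqrt M}.$$

**Remark 3.2.** The bound $\sigma^2/M$ is exactly the Frobenius risk of the arithmetic mean. Bounds of this type, and the stability argument behind them, are known in Hadamard spaces (Escande, 2024; Brunel and Serres, 2025; Schötz, 2026). Theorem 2.1 makes them available for arbitrary distributions of low-rank matrices.

### 3.2 A general signal-plus-noise model

The general theory of Hadamard spaces does not locate the mean as a matrix. The next theorem does. Define the convex cone
$$\mathcal C=\Big\{D\in\mathbb S^p:\ 0\preceq D\preceq\frac{\operatorname{tr}D}{K+1}I\Big\}.$$

**Theorem 3.3 (Arithmetic–Karcher Mean Inequality).** *Let $A^1,\dots,A^M\in\bar S$ have arithmetic mean $\bar A$ and Karcher mean $\tilde A$. Then $\bar A-\tilde A\in\mathcal C$. Consequently, for every $0\le k\le K$,*
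$$\bar A-\frac{\operatorname{tail}_k(\bar A)}{K+1-k}\,I\ \preceq\ \tilde A\ \preceq\ \bar A.\tag{3.2}$$
*The same statements hold with $(\mathbb EZ,A^*)$ in place of $(\bar A,\tilde A)$.*

In particular, $\tilde A$ has rank exactly $K$ whenever $\lambda_K(\bar A)>\operatorname{tail}_K(\bar A)$. The spectral error in (3.2) equals the Frequent Directions guarantee. No matrix of rank at most $K$ does better when $\bar A$ is a projector of rank $K+1$.

We now turn to the signal-plus-noise model of Chen et al. (2023).

**Corollary 3.4.** *Let $A^m=(N+E^m)(N+E^m)^\top$ for arbitrary $N,E^m\in\mathbb R^{p\times K}$, and let $\bar E=M^{-1}\sum_mE^m$. Then*
$$\big\|\tilde A-NN^\top-N\bar E^\top-\bar EN^\top\big\|_2\le\frac1M\sum_{m=1}^M\|E^m\|_F^2.$$
*The bound also holds in Frobenius norm, with an extra factor $\sqrt{K+2}$.*

The corresponding expansion of the log-Cholesky mean is local, and its constants depend on the inverse of the pivot block. Corollary 3.4 is global and has an absolute constant. Under symmetric noise, the range is moreover estimated without bias.

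**Corollary 3.5.** *In the model of Section 3.1, let $P$ be a projector of rank $K$. Suppose that the law of $Z$ is invariant under conjugation by $2P-I$, and that*
$$g=\lambda_K\big(P(\mathbb EZ)P\big)-\operatorname{tr}\big((I-P)\mathbb EZ\big)>0.$$
*Then $A^*$ has the same range as $P$. Any rank-$K$ projector $\tilde P$ with $\tilde P\tilde A=\tilde A$ satisfies $\mathbb E\|\tilde P-P\|_2^2\le2\sigma^2/(Mg^2)$.*

## 4 Applications to Distributed PCA

### 4.1 Distributed PCA without manifold selection

Machine $m\le M$ holds $n$ vectors with second-moment matrix $\hat\Sigma^m$. The pooled matrix is $\hat\Sigma=M^{-1}\sum_m\hat\Sigma^m$.

> **Algorithm 1.**
> 1. Machine $m$ sends $A^m=\mathcal T(\hat\Sigma^m)$, stored as $K$ vectors.
> 2. The server computes the Karcher mean $\tilde A$ of $A^1,\dots,A^M$.
> 3. It returns $\tilde A$ and a projector $\tilde P$ onto $K$ leading eigenvectors of $\tilde A$.

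### 4.2 Theoretical analysis

Call a centered vector $x$ *sub-Gaussian with constant $c_0$* if $\|u^\top x\|_{\psi_2}\le c_0(\mathbb E(u^\top x)^2)^{1/2}$ for all $u$.

**Theorem 4.1 (Distributed PCA).**

*(i) For arbitrary data and $0\le k\le K$,*
$$0\preceq\hat\Sigma-\tilde A\preceq\frac{\operatorname{tail}_k(\hat\Sigma)}{K+1-k}I.$$
*Replacing one $\hat\Sigma^m$ by $\hat\Sigma'$ moves $\tilde A$ by at most $\|\hat\Sigma^m-\hat\Sigma'\|_F/M$ in the distance $d$.*

*(ii) Let the data be i.i.d. sub-Gaussian with covariance $\Sigma$ and gap $\Delta=\lambda_K(\Sigma)-\lambda_{K+1}(\Sigma)>0$. Let $P$ project onto the top $K$ eigenspace of $\Sigma$, and let $r=\operatorname{tr}\Sigma/\lambda_1(\Sigma)$. If $n\ge r$, then*
$$\mathbb E\|\tilde P-P\|_2\le C\Big(\sqrt{\frac r{Mn}}+\frac{Kr}n\Big),$$
*where $C$ depends only on $c_0$ and $\lambda_1(\Sigma)/\Delta$.*

The full-sample rate is attained once $n\ge K^2Mr$. For fixed $K$, this matches the guarantee for projector averaging (Fan et al., 2019). It removes the pivot assumption of Chen et al. (2023), as well as the dependence of their sample size condition on $p$.

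### 4.3 Computing the mean

**Theorem 4.2 (Polynomial-Time Approximation).** *Let $\epsilon\in(0,1)$, and scale the data so that $\max_m\|A^m\|_F\le1$. Algorithm 2 returns $\hat A\in\bar S$ with $d(\hat A,\tilde A)\le\epsilon$. It uses $\operatorname{poly}(p,M,1/\epsilon)$ real arithmetic operations, elementary function evaluations and symmetric eigendecompositions.*

Set
$$\delta=\frac{\epsilon^2}{12K},\quad\tau=\frac{\delta^{3/2}}{4p},\quad\beta=\frac{\sqrt{K+1}}\tau,\quad L=\Big\lceil\frac{144M^2\beta^4}{\delta^{10}}\Big\rceil,\quad\zeta=\frac{\delta^{5/2}}{6M\sqrt L}.$$
Define
$$F(X)=\tau\sqrt{\frac{1-\delta}{K+1}}\ \log\!\!\sum_{J\subset\{1,\dots,p\},\,|J|\le K+1}\!\!\exp\Big(\frac1\tau\sum_{j\in J}\lambda_j(X)\Big),\tag{4.1}$$
and let $c(X,Y)=\|X-Y\|_F^2-(F(X)-F(Y))^2$. The algorithm relaxes $M$ discrete paths that join a common center to the data.

> **Algorithm 2.**
> 1. For $m\le M$ and $0\le j\le L$, initialize $x_{m,j}=(j/L)A^m$. The endpoints $x_{m,L}$ stay fixed. All $x_{m,0}$ are the same variable $x_0$.
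> 2. Run Euclidean gradient descent with step size $1/(16L\beta)$ on
> $$\mathcal J(x)=\frac LM\sum_{m=1}^M\sum_{j=1}^Lc(x_{m,j-1},x_{m,j})$$
> until the gradient has norm at most $\zeta$.
> 3. Return $\hat A=\mathcal T(x_0)$.

These parameters are chosen to keep the proof short, and the resulting polynomial has high degree. The theorem establishes tractability only.

## 5 Explicit Examples

We report no simulations. The following exact calculations illustrate the mean.

**Data spanning at most $K+1$ dimensions.** Suppose the range of $\bar A$ lies in a subspace $W$ of dimension $K+1$. By Theorem 3.3, $D=\bar A-\tilde A$ is supported on $W$, and none of its $K+1$ eigenvalues there exceeds their average. So $D$ is a multiple of the projector onto $W$. Since $\tilde A\in\bar S$, this forces
$$\tilde A=\mathcal T(\bar A).$$
This covers all data when $p=K+1$. Matrices with a common $K$-dimensional range are averaged arithmetically.

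**Rank one.** Write $A=auu^\top$ with $\|u\|=1$. Then $q=\frac12(da^2+4a^2\|du\|^2)$, which describes a Euclidean cone over projective space with all angles doubled. If the lines through $u$ and $v$ meet at angle $\vartheta$, then
$$d^2(auu^\top,bvv^\top)=\tfrac12(a^2+b^2-2ab\cos2\vartheta)=q(auu^\top-bvv^\top).$$
Minimizing the sum of these expressions gives $\tilde A=\max\{2\lambda_1(\bar A)-\operatorname{tr}\bar A,0\}\,v_1v_1^\top$, where $v_1$ is a leading unit eigenvector of $\bar A$.

**Comparison with the log-Cholesky mean.** Let $A^\pm=u_\pm u_\pm^\top$ with $u_\pm=(\sin\alpha,\pm\cos\alpha)^\top$ and small $\alpha>0$. Both matrices are close to $\operatorname{diag}(0,1)$. Their log-Cholesky mean is $\operatorname{diag}(\sin^2\alpha,0)$, whose range is almost orthogonal to the data. Their mean in $(\bar S,d)$ is $\operatorname{diag}(0,\cos2\alpha)$.

## 6 Concluding Remarks

A trace correction to the Frobenius metric makes low-rank PSD matrices a Hadamard space, with the least possible distortion among invariant metrics. Tools that need only this structure, such as medians and proximal algorithms (Bačák, 2014), therefore apply to low-rank matrices without a choice of chart.

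The cost is shrinkage. The mean subtracts an amount governed by the spectral tail of $\bar A$. For widely dispersed data it loses rank and may vanish. Remark 2.3 shows that some loss of rank is unavoidable for any continuous mean.

We leave two questions open. One is to find a fast algorithm for $1<K<p-1$, ideally with cost logarithmic in $1/\epsilon$. The other is whether low-rank tensors admit a similar geometry.

## References

Arsigny, V., Fillard, P., Pennec, X. and Ayache, N. (2007). Geometric means in a novel vector space structure on symmetric positive-definite matrices. *SIAM J. Matrix Anal. Appl.* 29.

Bačák, M. (2014). *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter.

Belraouti, M. (2015). Asymptotic behavior of Cauchy hypersurfaces in constant curvature space-times. arXiv:1503.06343.

Berestovskii, V. N. (1983). Borsuk's problem on the metrization of a polyhedron. *Soviet Math. Dokl.* 27.

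Bhaskara, A. and Wijewardena, P. M. (2019). On distributed averaging for stochastic k-PCA. *NeurIPS*.

Bonnabel, S. and Sepulchre, R. (2010). Riemannian metric and geometric mean for positive semidefinite matrices of fixed rank. *SIAM J. Matrix Anal. Appl.* 31.

Bonsante, F. (2005). Flat spacetimes with compact hyperbolic Cauchy surfaces. *J. Differential Geom.* 69.

Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. Preprint.

Chen, H., Li, X. and Sun, Q. (2023). Statistical analysis of Karcher means for random restricted PSD matrices. *AISTATS*.

Eckmann, B. (1954). Räume mit Mittelbildungen. *Comment. Math. Helv.* 28.

Escande, P. (2024). On the concentration of the minimizers of empirical risks. *J. Mach. Learn. Res.* 25.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

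Ghashami, M., Liberty, E., Phillips, J. M. and Woodruff, D. P. (2016). Frequent directions: simple and deterministic matrix sketching. *SIAM J. Comput.* 45.

Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30.

Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.

Massart, E. and Absil, P.-A. (2020). Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. *SIAM J. Matrix Anal. Appl.* 41.

Mess, G. (2007). Lorentz spacetimes of constant curvature. *Geom. Dedicata* 126.

Mixon, D. G., Needham, T. and Willey, N. (2026). Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.

Moakher, M. (2005). A differential geometric approach to the geometric mean of symmetric positive-definite matrices. *SIAM J. Matrix Anal. Appl.* 26.

Moussong, G. (1988). *Hyperbolic Coxeter Groups*. PhD thesis, Ohio State University.

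Nesterov, Y. (2007). Smoothing technique and its applications in semidefinite optimization. *Math. Program.* 110.

Neuman, A. M., Xie, Y. and Sun, Q. (2021). Restricted Riemannian geometry for positive semidefinite matrices. arXiv:2105.14691.

Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

Thanwerdas, Y. and Pennec, X. (2022). Bures–Wasserstein minimizing geodesics between covariance matrices of different ranks. arXiv:2204.09928.

Vandereycken, B., Absil, P.-A. and Vandewalle, S. (2013). A Riemannian geometry with complete geodesics for the set of positive semidefinite matrices of fixed rank. *IMA J. Numer. Anal.* 33.

---

# APPENDIX

## A Proof of Lemma 2.4

Write $X=A+U$ and $Y=B+W$, where $A=\mathcal TX$ and $B=\mathcal TY$. Put $s=s(X)$ and $s'=s(Y)$. The eigenvalues of $U$ are $\min\{\lambda_j(X),s\}$, and
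$$U\preceq sI,\qquad A(sI-U)=0,\qquad\sqrt{K+1}\,\Phi(X)=\operatorname{tr}A+(K+1)s.\tag{A.1}$$
The same relations hold for $Y$. Expanding the squares gives
$$\begin{aligned}
&\|X-Y\|_F^2-(\Phi(X)-\Phi(Y))^2-q(A-B)\\
&\qquad=2\big[\langle A-B,U-W\rangle-(s-s')\operatorname{tr}(A-B)\big]+\big[\|U-W\|_F^2-(K+1)(s-s')^2\big].
\end{aligned}$$
By (A.1), the first bracket equals $\langle A,s'I-W\rangle+\langle B,sI-U\rangle$, which is non-negative.

The second bracket is non-negative if $s=s'$. Otherwise assume $s>s'\ge0$, and let $\Pi$ project onto $K+1$ leading eigenvectors of $X$. Then $\langle\Pi,U\rangle=(K+1)s$ and $\langle\Pi,W\rangle\le(K+1)s'$. By Cauchy–Schwarz,
$$(K+1)(s-s')\le\langle\Pi,U-W\rangle\le\sqrt{K+1}\,\|U-W\|_F.$$
This proves the inequality of the lemma.

By (2.2), $\mathcal T$ is therefore Lipschitz. Applying the inequality to difference quotients along the segment from $X$ to $Y$ gives $d(\mathcal TX,\mathcal TY)\le\|X-Y\|_F$. ∎

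## B Proof of Theorem 2.1

Integrating (2.2) along curves gives the lower bounds in (2.3), and Lemma 2.4 gives the upper bound. Since $\bar S$ is closed in $\mathbb S^p$, the space $(\bar S,d)$ is complete and its closed bounded sets are compact.

For a 1-Lipschitz function $H$ on $\mathbb S^p$ and a Lipschitz curve $x$, define
$$\operatorname{Len}_H(x)=\int_0^1\big(\|\dot x\|_F^2-((H\circ x)')^2\big)^{1/2}dt.$$
Let $d_H$ be the infimum of this length over curves in $\mathbb S^p$ with given endpoints.

Fix $\delta\in(0,1)$ and put $\theta=\sqrt{1-\delta}$. For $X,Y\in\mathbb S^p$ and $A,B\in\bar S$,
$$d(\mathcal TX,\mathcal TY)\le d_\Phi(X,Y)\le d_{\theta\Phi}(X,Y),\qquad d_{\theta\Phi}(A,B)\le\sqrt{1+K\delta}\;d(A,B).\tag{B.1}$$
The first inequality follows from Lemma 2.4 applied to difference quotients, and the second is immediate. For the third, a curve $\gamma$ in $\bar S$ has squared $\theta\Phi$-speed $q(\dot\gamma)+\delta(\operatorname{tr}\dot\gamma)^2/(K+1)$. By (2.2), this is at most $(1+K\delta)q(\dot\gamma)$.

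*Step 1: smooth models.* Call $F$ a *$(\delta,\eta)$-smoothing* if it is smooth and convex and $\sup|F-\theta\Phi|\le\eta$. Mollifying $\theta\Phi$ produces one for every $\eta>0$. By convexity,
$$\langle\nabla F(X),Y\rangle\le\lim_{t\to\infty}\frac{F(X+tY)-F(X)}t=\theta\Phi(Y).$$
Taking $Y=\nabla F(X)$ and $Y=\pm vv^\top$ gives
$$\|\nabla F\|_F^2\le1-\delta,\qquad0\preceq\nabla F\preceq I/\sqrt{K+1}.\tag{B.2}$$
So $\|\xi\|_F^2-\langle\nabla F,\xi\rangle^2$ is a Riemannian metric lying between $\delta\|\xi\|_F^2$ and $\|\xi\|_F^2$. In particular, it is complete.

This is the induced metric on the graph of $F$ in Minkowski space. The graph has timelike normal and second fundamental form $h=\nabla^2F/(1-\|\nabla F\|_F^2)^{1/2}$, which is positive semi-definite. By the Gauss equation, the plane spanned by orthonormal $u,w$ has curvature
$$-\big(h(u,u)h(w,w)-h(u,w)^2\big)\le0.$$
Hence $(\mathbb S^p,d_F)$ is a Hadamard space by Lemma I.3(a).

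Let $x:[0,1]\to\mathbb S^p$ be a geodesic of length $\ell$, and put $\phi=F\circ x$. The Euler–Lagrange equation for $\int(\|\dot x\|_F^2-\dot\phi^2)$ and the chain rule give
$$\ddot x=\ddot\phi\,\nabla F(x),\qquad\ddot\phi=\frac{\nabla^2F(x)[\dot x,\dot x]}{1-\|\nabla F(x)\|_F^2}\ge0,\qquad|\dot\phi|\le\|\dot x\|_F\le\frac\ell{\sqrt\delta}.\tag{B.3}$$

*Step 2: two comparison facts.* Let $F$ be a smoothing as above, and let $H$ be 1-Lipschitz with $\sup|H-F|\le\eta'$. We claim that
$$d_H\le d_F+4\eta'/\sqrt\delta.\tag{B.4}$$
Along a $d_F$-geodesic $x$, put $u=(H-F)\circ x$. By (B.3), $\int|\ddot\phi|=\dot\phi(1)-\dot\phi(0)\le2\ell/\sqrt\delta$. Integration by parts then gives $|\int\dot\phi\,\dot u|\le4\eta'\ell/\sqrt\delta$. Therefore
$$\operatorname{Len}_H(x)^2\le\int\big(\|\dot x\|_F^2-(\dot\phi+\dot u)^2\big)\le\ell^2+\frac{8\eta'\ell}{\sqrt\delta}\le\Big(\ell+\frac{4\eta'}{\sqrt\delta}\Big)^2,$$
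which proves (B.4).

Next, let 1-Lipschitz functions $H_i$ converge uniformly to $H$. We claim that every Lipschitz curve $x$ satisfies
$$\limsup_i\operatorname{Len}_{H_i}(x)\le\operatorname{Len}_H(x).\tag{B.5}$$
Put $\psi_i=H_i\circ x$, $\psi=H\circ x$ and $v=(\|\dot x\|_F^2-\dot\psi^2)^{1/2}$. The derivatives $\dot\psi_i$ are uniformly bounded and converge weakly to $\dot\psi$. For $a>0$, the arithmetic–geometric mean inequality gives
$$\big(\|\dot x\|_F^2-\dot\psi_i^2\big)^{1/2}\le\frac{v^2-2\dot\psi(\dot\psi_i-\dot\psi)}{2(v+a)}+\frac{v+a}2.$$
Integrate, let $i\to\infty$, and then let $a\to0$. This proves (B.5).

*Step 3: the smooth models approximate $d$.* Let $F$ be a $(\delta,\eta)$-smoothing, and put $\omega=4\eta/\sqrt\delta$. For $X,Y\in\mathbb S^p$ and $A,B\in\bar S$,
$$d(\mathcal TX,\mathcal TY)\le d_F(X,Y)+\omega,\qquad d_F(A,B)\le\sqrt{1+K\delta}\;d(A,B)+\omega.\tag{B.6}$$
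The first bound combines (B.1) with (B.4) for $H=\theta\Phi$.

For the second, take $(\delta,\eta_i)$-smoothings $F_i$ with $\eta_i\to0$. Applying (B.4) to the smoothing $F_i$ and $H=F$ gives $d_F\le d_{F_i}+4(\eta+\eta_i)/\sqrt\delta$. By (B.5), $\limsup_id_{F_i}\le d_{\theta\Phi}$ pointwise. Now apply (B.1).

*Step 4: the Hadamard inequality.* Fix $A,B\in\bar S$. For each $\delta$, take a $(\delta,\delta)$-smoothing $F$, so that $\omega=4\sqrt\delta$. Let $X_\delta$ be the $d_F$-midpoint of $A$ and $B$. For $Z\in\bar S$, Step 1 and (B.6) give
$$d(Z,\mathcal TX_\delta)\le\omega+\Big(\tfrac12d_F^2(Z,A)+\tfrac12d_F^2(Z,B)-\tfrac14d_F^2(A,B)\Big)^{1/2}.$$
By (B.6), $d_F\to d$ pointwise on $\bar S\times\bar S$ as $\delta\to0$. So $\mathcal TX_\delta$ stays bounded and converges along a subsequence to some $C\in\bar S$. This point satisfies (2.1) for all $Z$. Thus $(\bar S,d)$ is a Hadamard space.

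*Step 5: the fixed-rank manifold.* By (2.2), $q$ is a Riemannian metric on the embedded manifold $S(p,K)$. Its distance is clearly at least $d$.

Conversely, let $\gamma$ be a Lipschitz curve in $\bar S$ joining $A,B\in S(p,K)$. The matrices with a repeated eigenvalue form an algebraic set $\mathcal N$ of codimension two in $\mathbb S^p$. Hence $\{Y-\gamma(t):Y\in\mathcal N,\ t\in[0,1]\}$ has Lebesgue measure zero. Choose positive definite $W_i\to0$ outside this set.

The matrices $\gamma(t)+W_i$ have distinct positive eigenvalues. So the curves $\mathcal T(\gamma+W_i)$ lie in $S(p,K)$, and their endpoints converge to $A$ and $B$ in that manifold. By Lemma 2.4, their lengths are at most $\operatorname{Len}_{\Phi(\cdot+W_i)}(\gamma)$. By (B.5), the upper limit of these lengths is at most $\operatorname{Len}_\Phi(\gamma)$, which is the $q$-length of $\gamma$. The two distances therefore agree.

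The set $S(p,K)$ is dense in $\bar S$, so its completion is $\bar S$. It is also open in $\bar S$, so its sectional curvature is non-positive by Lemma I.3(a). ∎

## C Proofs of Theorems 2.2 and 2.5

*Theorem 2.2.* Fix a projector $\Pi$ of rank $K+1$, and let $u$ be uniform on the unit sphere of its range. Put $Z=\Pi-uu^\top$, and let $\mu$ be its $d'$-mean.

By uniqueness, $\mu$ commutes with every orthogonal matrix that commutes with $\Pi$. Hence $\mu=\alpha\Pi+\alpha'(I-\Pi)$ for scalars $\alpha,\alpha'$. The rank constraint forces $\alpha=0$, so $\|Z-\mu\|_F^2\ge K$.

For an independent copy $Z'$, we have $\mathbb E\|Z-Z'\|_F^2=2-2/(K+1)$. Apply Lemma I.3(c) with $B=Z'$ and take expectations:
$$2a^2K\le2\,\mathbb Ed'(Z,\mu)^2\le\mathbb Ed'(Z,Z')^2\le\frac{2b^2K}{K+1}.\qquad∎$$

*Theorem 2.5.* Let $s(X)$ be the $(K+1)$-th singular value, and let $\mathcal T$ soft-threshold the singular values at $s(X)$. Let $\sqrt{K+1}\,\Phi$ be the sum of the $K+1$ largest singular values. Then $\Phi$ is convex, positively homogeneous and 1-Lipschitz.

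At a matrix of rank at most $K$, the nuclear norm has a subgradient of Frobenius norm at most $\sqrt K$. So two such matrices satisfy
$$(\Phi(A)-\Phi(B))^2\le\frac K{K+1}\|A-B\|_F^2.$$
Replace $q(A-B)$ by $\|A-B\|_F^2-(\Phi(A)-\Phi(B))^2$, and $\operatorname{tr}(A-B)$ by $\|A\|_*-\|B\|_*$. The last display then gives the first two bounds in (2.2).

With these replacements, the expansion in Appendix A still holds. Its first bracket becomes
$$\big(s'\|A\|_*-\langle A,W\rangle\big)+\big(s\|B\|_*-\langle B,U\rangle\big).$$
This is non-negative because $\|U\|_2\le s$ and $\|W\|_2\le s'$. For the second bracket, take $\Pi=\sum_{j\le K+1}u_jv_j^\top$, built from leading singular vectors of $X$. Thus Lemma 2.4 holds in this setting.

The Frobenius bounds and Steps 1–4 of Appendix B use only these facts. The exception is the Loewner bound in (B.2), which those steps do not need. ∎

## D Proof of Theorem 3.1

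Let $V(B)=\mathbb Ed^2(B,Z)$ and $V_M(B)=M^{-1}\sum_md^2(B,A^m)$. Take $Z$ independent of the sample, and let $\tilde A'$ be the mean after $A^1$ is replaced by $Z$. Lemma I.3(b) and (3.1) give
$$d^2(\tilde A,Z)+d^2(\tilde A',A^1)-d^2(\tilde A',Z)-d^2(\tilde A,A^1)\le\frac2Md^2(A^1,Z).$$
By exchangeability, the left side has expectation $2\,\mathbb E[V(\tilde A)-V_M(\tilde A)]$. By (2.3), $\mathbb Ed^2(A^1,Z)\le2\sigma^2$. Hence $\mathbb E[V(\tilde A)-V_M(\tilde A)]\le2\sigma^2/M$.

Applying Lemma I.3(c) to the population law and to the empirical law gives
$$2d^2(\tilde A,A^*)\le V(\tilde A)-V(A^*)+V_M(A^*)-V_M(\tilde A).$$
Since $\mathbb EV_M(A^*)=V(A^*)$, we obtain $\mathbb Ed^2(\tilde A,A^*)\le\sigma^2/M$. The spectral bound follows from (2.3).

Finally, changing one observation changes $d(\tilde A,A^*)$ by at most $R/M$, by (3.1). McDiarmid's inequality gives the tail bound. ∎

## E Proof of Theorem 3.3

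Put $\Psi(X)=\Phi(X)I/\sqrt{K+1}-X$. We first show that the midpoint $C$ of $A,B\in\bar S$ satisfies
$$C\preceq\tfrac12(A+B),\qquad\Psi(C)\preceq\tfrac12(\Psi(A)+\Psi(B)).\tag{E.1}$$
Use the notation of Step 4 in Appendix B, so that $\eta=\delta$ and $\mathcal TX_\delta\to C$ along a subsequence. Let $x$ be the $d_F$-geodesic from $A$ to $B$. Its length $\ell$ is at most $\|A-B\|_F$.

By (B.2) and (B.3), both $x(t)$ and $\phi(t)I/\sqrt{K+1}-x(t)$ have PSD second derivatives. The first of these facts gives
$$X_\delta\preceq\tfrac12(A+B).\tag{E.2}$$
In particular, $\Phi(X_\delta)$ stays bounded. Since $|F-\Phi|\le\delta+\delta\Phi$, the second fact gives
$$\Psi(X_\delta)\preceq\tfrac12(\Psi(A)+\Psi(B))+O(\delta)I.$$
By (A.1), $\Psi(X)-\Psi(\mathcal TX)=sI-U\succeq0$ for every $X$. Letting $\delta\to0$ proves the second part of (E.1).

For the first part, (E.2) gives $\mathcal TX_\delta\preceq(X_\delta)_+\preceq\frac12(A+B)+(X_\delta)_-$. It remains to show that $(X_\delta)_-\to0$.

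The function $\Theta(X)=\frac12\|X_-\|_F^2$ is half the squared distance to the PSD cone. It is convex, with gradient $-X_-$. Since $F$ is convex and $\Phi(X_+)=\Phi(X)$,
$$\langle\nabla F(X),X_-\rangle\le F(X_+)-F(X)\le2\delta.$$
By convexity of $\Theta$, the lower symmetric second derivative of $\Theta\circ x$ is at least $\langle\nabla\Theta(x),\ddot x\rangle$. By (B.3), this is at least $-2\delta\ddot\phi$. Hence $\Theta\circ x+2\delta\phi$ is convex. As $\Theta(A)=\Theta(B)=0$,
$$\Theta(X_\delta)\le\delta\big(\phi(0)+\phi(1)-2\phi(1/2)\big)\le\ell\sqrt\delta\to0.$$
This proves (E.1).

By (E.1) and continuity, $A\mapsto v^\top Av$ and $A\mapsto v^\top\Psi(A)v$ are geodesically convex on $\bar S$ for every $v$. Jensen's inequality, Lemma I.3(d), now gives
$$\tilde A\preceq\bar A,\qquad\frac{\operatorname{tr}\tilde A}{K+1}I-\tilde A\preceq\frac{\operatorname{tr}\bar A}{K+1}I-\bar A.$$
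These two relations say that $\bar A-\tilde A\in\mathcal C$. Lemma I.2 then yields (3.2). The population case is identical. ∎

## F Proofs of Corollaries 3.4 and 3.5

*Corollary 3.4.* Let $G=M^{-1}\sum_mE^mE^{m\top}$, $b=\operatorname{tr}G$ and $D=\bar A-\tilde A$. The matrix to be bounded is $G-D$.

Choose a projector $Q$ of rank $p-K$ with $QN=0$. Then $\operatorname{tail}_K(\bar A)\le\operatorname{tr}(Q\bar A)=\operatorname{tr}(QG)\le b$. By Theorem 3.3 and Lemma I.2, $0\preceq D\preceq bI$ and $\operatorname{tr}D\le(K+1)b$.

Since also $0\preceq G\preceq bI$, we get $\|G-D\|_2\le b$. Moreover, $\|G-D\|_F^2\le\|G\|_F^2+\|D\|_F^2\le(K+2)b^2$. ∎

*Corollary 3.5.* By invariance and uniqueness, $A^*$ commutes with $P$. Since $\operatorname{tail}_K(\mathbb EZ)\le\operatorname{tr}((I-P)\mathbb EZ)$, Theorem 3.3 gives $PA^*P\succeq gP$. The rank constraint then forces $A^*=PA^*P$. Therefore
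$$\|\tilde P-P\|_2=\|(I-\tilde P)P\|_2\le g^{-1}\|(I-\tilde P)A^*\|_2\le g^{-1}\|\tilde A-A^*\|_2.\tag{F.1}$$
Theorem 3.1 completes the proof. ∎

## G Proof of Theorem 4.1

*(i)* For PSD $X$, the eigenvalues of $X-\mathcal TX$ lie in $[0,s(X)]$, and at least $K+1$ of them equal $s(X)$. So $X-\mathcal TX\in\mathcal C$. Since $\mathcal C$ is a convex cone, Theorem 3.3 gives
$$\hat\Sigma-\tilde A=\frac1M\sum_m(\hat\Sigma^m-A^m)+(\bar A-\tilde A)\in\mathcal C.$$
Lemma I.2 proves the first claim. The second follows from (3.1) and Lemma 2.4.

*(ii)* Write $\lambda_j=\lambda_j(\Sigma)$, and scale so that $\lambda_1=1$. Put $\mathcal E^m=\hat\Sigma^m-\Sigma$, $e_m=\|\mathcal E^m\|_2$ and $e^2=M^{-1}\sum_me_m^2$. Below, $O(\cdot)$ refers to the spectral norm, with constants depending only on $\Delta$.

Let $P^m$ project onto $K$ leading eigenvectors of $\hat\Sigma^m$. Define the linear map
$$\mathcal L(\mathcal E)=\frac1{2\pi i}\oint(zI-\Sigma)^{-1}\mathcal E(zI-\Sigma)^{-1}dz,$$
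where the contour is the circle with diameter $[\lambda_K-\Delta/2,\lambda_1+\Delta/2]$. Then $\mathcal L(\mathcal E)=O(\|\mathcal E\|_2)$, and
$$P^m-P=O(e_m),\qquad P^m-P=\mathcal L(\mathcal E^m)+O(e_m^2).$$
For $e_m\le\Delta/4$, these bounds follow from the Neumann series for the resolvent. For larger $e_m$, they follow from $\|P^m-P\|_2\le1$.

Let $s_m=s(\hat\Sigma^m)$. Weyl's inequality gives $|s_m-\lambda_{K+1}|\le e_m$, so
$$A^m=(\hat\Sigma^m-s_mI)P^m=(\Sigma-s_mI)P+\mathcal E^mP+(\Sigma-\lambda_{K+1}I)\mathcal L(\mathcal E^m)+O(e_m^2).$$
Put $A'=(\Sigma-M^{-1}\sum_ms_mI)P$. Averaging gives $\bar A=A'+O(\|\hat\Sigma-\Sigma\|_2+e^2)$. By Theorem 3.3,
$$\|\bar A-\tilde A\|_2\le\operatorname{tr}((I-P)\bar A)\le\frac KM\sum_m(1+e_m)\|P^m-P\|_2^2=O(Ke^2).$$
If $e\le\Delta/2$, then $A'$ has the same range as $P$ and $A'\succeq(\Delta/2)P$. The argument of (F.1) then gives
$$\|\tilde P-P\|_2=O(\|\hat\Sigma-\Sigma\|_2+Ke^2).$$
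If $e>\Delta/2$, this bound is trivial. Take expectations and apply Lemma I.4. ∎

## H Proof of Theorem 4.2

*Step 1: the function $F$.* Let $\Gamma(X)$ be the action of $X$ as a derivation on $\bigoplus_{k=0}^{K+1}\wedge^k\mathbb R^p$. This operator is symmetric and linear in $X$, and its eigenvalues are the subset sums in (4.1). Thus $\|\Gamma(X)\|_2\le\sqrt{K+1}\|X\|_F$, and the sum in (4.1) equals $\operatorname{tr}\exp(\Gamma(X)/\tau)$.

The second derivative of $\log\operatorname{tr}\exp$ in direction $Y$ lies in $[0,\|Y\|_2^2]$ (Nesterov, 2007). So $F$ is smooth and convex, with Hessian at most $\beta$. The sum has at most $2^p$ terms, so $F$ is a $(\delta,p\tau)$-smoothing. Hence (B.6) holds with $\omega=\delta$.

The sum is also a sum of elementary symmetric polynomials in the numbers $e^{\lambda_j/\tau}$. Therefore $F$ and $\nabla F$ can be evaluated with one eigendecomposition and polynomially many further operations.

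*Step 2: termination.* We have $\mathcal J\ge0$, and initially $\mathcal J\le1$. Call each pair $(X,Y)=(x_{m,j-1},x_{m,j})$ an edge. Whenever $\mathcal J\le1$, every edge has $c(X,Y)\le M/L\le\delta$. Since $c(X,Y)\ge\delta\|X-Y\|_F^2$, it follows that $\|X-Y\|_F\le1$ and $\|\nabla_Xc\|_F\le4$.

The edges at any vertex have total weight at most $2L$. So one step moves each vertex by at most $8L/(16L\beta)\le1/2$, and $\|X-Y\|_F\le2$ throughout the step. There the second derivative of $c$ in direction $(u,w)$ is at most
$$(4+2\beta\|X-Y\|_F)(\|u\|_F^2+\|w\|_F^2)\le8\beta(\|u\|_F^2+\|w\|_F^2).$$
Hence the Hessian of $\mathcal J$ is at most $16L\beta$ along the step. Each step therefore lowers $\mathcal J$ by at least $\zeta^2/(32L\beta)$, and the algorithm stops within $32L\beta/\zeta^2$ steps.

*Step 3: comparison with a convex function.* Let $y(t)$ be the $d_F$-geodesic from $X$ to $Y$, with length $\ell$, and let $\phi=F\circ y$. Cauchy–Schwarz along the straight segment from $X$ to $Y$ shows that $\ell^2\le c(X,Y)$. The Euclidean gradients in $X$ are given by
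$$-\tfrac12\nabla_Xc=Y-X-(F(Y)-F(X))\nabla F(X),\qquad-\tfrac12\nabla_Xd_F^2=\dot y(0)-\dot\phi(0)\nabla F(X).$$
By Taylor's formula and (B.3), the difference of the right sides is
$$\int_0^1(1-t)\,\ddot\phi(t)\big(\nabla F(y(t))-\nabla F(X)\big)dt.$$
Again by (B.3), $\ddot\phi\le\beta\ell^2/\delta^2$ and $\|\nabla F(y(t))-\nabla F(X)\|_F\le\beta\ell/\sqrt\delta$. Thus
$$\|\nabla_Xc-\nabla_Xd_F^2\|_F\le\beta^2\delta^{-5/2}c(X,Y)^{3/2}.$$
Define $\mathcal D$ like $\mathcal J$, with $d_F^2$ in place of $c$. By Lemma I.3(b), $\mathcal D$ is geodesically convex on the product of copies of $(\mathbb S^p,d_F)$. At the final iterate $x$, summing over the at most $ML$ free vertices $v$ gives
$$\sum_v\|\nabla_v\mathcal D(x)\|_F\le\sqrt{ML}\,\zeta+2\beta^2\delta^{-5/2}\sqrt{M/L}\le\frac{\delta^{5/2}}{3\sqrt M}.\tag{H.1}$$

*Step 4: accuracy.* Let $x^*$ have center $\tilde A$, with its other vertices evenly spaced on the $d_F$-geodesics to the points $A^m$. Then $\mathcal D(x^*)=M^{-1}\sum_md_F^2(\tilde A,A^m)$.

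By Theorem 3.3, $\|\tilde A\|_F\le1$, so $d_F(x^*_{m,j},A^m)\le2$. By Cauchy–Schwarz and $\mathcal J(x)\le1$, we have $d_F(x_{m,j},A^m)\le\sqrt M$. The geodesic from $x_v$ to $x_v^*$ therefore has initial Euclidean speed at most $3\sqrt{M/\delta}$. Convexity and (H.1) give
$$\mathcal D(x)\le\mathcal D(x^*)+\delta^2.$$
Put $\rho(B)=(M^{-1}\sum_md^2(B,A^m))^{1/2}$, so that $\rho(\tilde A)\le\rho(0)\le1$. By Cauchy–Schwarz, $M^{-1}\sum_md_F^2(x_0,A^m)\le\mathcal D(x)$. Both parts of (B.6) now yield
$$\rho(\hat A)\le\delta+\sqrt{\mathcal D(x)}\le3\delta+\sqrt{1+K\delta}\,\rho(\tilde A)\le\rho(\tilde A)+\epsilon^2/3.$$
By Lemma I.3(c), $d^2(\hat A,\tilde A)\le\rho(\hat A)^2-\rho(\tilde A)^2\le\epsilon^2$. ∎

## I Auxiliary Lemmas

**Lemma I.1.** *Inequality (2.2) holds for $D=A-B$ with $A,B\in\bar S$.*

*Proof.* Both $D_+$ and $D_-$ have rank at most $K$. By symmetry, assume $\operatorname{tr}D\ge0$. Then $(\operatorname{tr}D)^2\le(\operatorname{tr}D_+)^2\le K\|D\|_F^2$, which gives the first two bounds.

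Also $q(D)\ge q(D_+)+\|D_-\|_F^2$. The quantity $q(D_+)$ is the sum of squared deviations of the $K+1$ numbers $\lambda_1(D_+),\dots,\lambda_K(D_+),0$ from their average. It is thus at least $\lambda_1(D_+)^2/2$, which gives the third bound. ∎

The next argument comes from the analysis of Frequent Directions (Ghashami et al., 2016).

**Lemma I.2.** *If $B\succeq0$ and $D=X-B\in\mathcal C$, then for $0\le k\le K$,*
$$\|D\|_2\le\frac{\operatorname{tr}D}{K+1}\le\frac{\operatorname{tail}_k(X)}{K+1-k}.$$

*Proof.* Put $a=\operatorname{tr}D/(K+1)$, and let $P$ project onto $k$ leading eigenvectors of $X$. Since $D\preceq aI$ and $D\preceq X$,
$$(K+1)a=\operatorname{tr}(PD)+\operatorname{tr}((I-P)D)\le ka+\operatorname{tail}_k(X).\qquad∎$$

**Lemma I.3 (Sturm, 2003, Sections 2–4 and 6).**

*(a) A complete, simply connected Riemannian manifold of non-positive sectional curvature is a Hadamard space. A Riemannian manifold that is locally isometric to a Hadamard space has non-positive sectional curvature.*

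*In a Hadamard space, the following hold, where random points are assumed square-integrable.*

*(b) Geodesics exist and are unique, and the point $C$ in (2.1) is the midpoint. The distance is jointly geodesically convex. For any four points,*
$$d^2(A,Z)+d^2(B,Y)-d^2(B,Z)-d^2(A,Y)\le2\,d(A,B)\,d(Y,Z).$$

*(c) A random point $Z$ has a unique mean $\mu_Z$, and $\mathbb Ed^2(B,Z)\ge\mathbb Ed^2(\mu_Z,Z)+d^2(B,\mu_Z)$ for all $B$.*

*(d) For any coupling of $Y$ and $Z$, $d(\mu_Y,\mu_Z)\le\mathbb Ed(Y,Z)$. If $f$ is continuous and geodesically convex and $f(Z)$ is integrable, then $f(\mu_Z)\le\mathbb Ef(Z)$.*

**Lemma I.4 (from Lemma 3 of Fan et al., 2019).** *Let $\hat\Sigma$ be the second-moment matrix of $n$ i.i.d. sub-Gaussian vectors with covariance $\Sigma$, and let $r=\operatorname{tr}\Sigma/\lambda_1(\Sigma)$. If $n\ge r$, then $\mathbb E\|\hat\Sigma-\Sigma\|_2^2\le C\lambda_1(\Sigma)^2r/n$, where $C$ depends only on the sub-Gaussian constant.*
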